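# Lagrangian conditions for vector optimization with solid cones under one-sided compactness at a single point

Claude

*Autonomous unpublished manuscript*

**Abstract** We derive exact Lagrangian conditions at weakly efficient points of locally Lipschitz vector optimization problems whose ordering cone has interior points. The usual compactness of the difference quotients at all nearby points is replaced by a one-sided condition at the solution alone. It is satisfied by directionally differentiable objectives and by cone-convex ones. Under this condition the multiplier rule holds with the Clarke subdifferential of the scalar Lagrangian, for an arbitrary image space and a weakly compactly generated decision space. Under an additional fragmentability assumption it holds with Ioffe's subdifferential on every decision space, which strictly extends the scalarized rule of Dutta and Tammer. Examples show that neither the one-sided condition nor the additional assumption can be omitted.

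**Keywords** Non-convex vector optimization · Lagrangian conditions · Clarke subdifferential · Ioffe subdifferential · Extreme points

## 1 Introduction

We study the vector minimization problem (VP)

$$V-\min\ F(x),\quad\text{subject to}\quad x\in C.$$

Throughout, $X$ and $Y$ are real Banach spaces, $C\subseteq X$ is non-empty and closed, and $F:X\to Y$ is locally Lipschitz. The space $Y$ is ordered by a closed convex cone $K\ne Y$ which is *solid*, that is, $\operatorname{int}K\neq\emptyset$. Its dual cone is $K^*$.

- A point $x_0\in C$ is *weakly efficient* if $F(x)-F(x_0)\notin-\operatorname{int}K$ for all $x\in C$.
- Given a subdifferential $\partial$ and a normal cone $N$, the *Lagrangian condition* at $x_0$ asks for $y^*\in K^*\setminus\{0\}$ with
$$0\in\partial\langle y^*,F\rangle(x_0)+N(C,x_0).\tag{1}$$

Dutta and Tammer (2006, Theorem 3.3) proved (1) for Ioffe's approximate subdifferential when $F$ is strongly compactly Lipschitzian or has a strict prederivative with norm compact values. See also El Abdouni and Thibault (1992). Either hypothesis gives, for each $h\in X$, a norm compact set $R(h)\subset Y$ such that

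$$\operatorname{dist}\Big(\frac{F(x+th)-F(x)}{t},\,R(h)\Big)\to0\quad\text{as }x\to x_0,\ t\downarrow0.\tag{2}$$

Without such a hypothesis they obtained a condition in terms of a coderivative of $F$.

Conditions of coderivative type are now available for set-valued data, non-solid cones and cone constraints (Zheng and Ng 2006; Bao and Mordukhovich 2010; Mordukhovich and Nghia 2014). To our knowledge, the passage from coderivatives to (1) has continued to rest on (2) or on variants of it in which the base point $x$ also moves (Ioffe 1997; Mordukhovich 2006, Theorem 3.28). For instance, Mao and Ye (2026, Theorem 3.8) assume the weak\* strict Lipschitz property in addition to directional differentiability. Craven (1986) works with directional derivatives, but imposes convexity properties on them.

Our aim is to obtain (1) from information at $x_0$ only. We assume that $F$ is *radially $K$-compact* at $x_0$ (Definition 2.1). This holds under (2), for directionally differentiable maps, and for $K$-convex maps. For such $F$ we prove the following at weakly efficient points.

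- If $X$ is weakly compactly generated, for example separable or reflexive, then (1) holds with the Clarke subdifferential for every $Y$ and every solid $K$. If $F$ is directionally differentiable at $x_0$, the smaller Michel–Penot subdifferential suffices (Theorem 3.1).
- Under an additional fragmentability assumption, (1) holds with the approximate subdifferential for every $X$ (Theorem 3.2). This strictly contains the case (2).
- The additional assumption cannot be omitted, even for $X=\mathbb R^2$ and $Y=\mathcal C[0,1]$ (Theorem 3.3).

The first result covers spaces such as $\mathcal C[0,1]$ and $L^\infty$, whose natural cones are solid but which are not Asplund spaces. The proofs use no chain rule. We shrink a base of $K^*$ to a minimal convex set which still certifies first-order optimality, and show that a generic extreme point of this set is a multiplier.

We write $y\le_K y'$ if $y'-y\in K$. The closed unit ball of $X$ is $B_X$, and $d_C$ is the distance function of $C$. Subsets of $Y^*$ carry the weak\* topology.

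## 2 Preliminaries

For a locally Lipschitz $f:X\to\mathbb R$, the Clarke, Michel–Penot and lower Dini derivatives are

$$f^\circ(x,h)=\limsup_{u\to x,\ t\downarrow0}\frac{f(u+th)-f(u)}t,$$

$$f^\diamond(x,h)=\sup_{v\in X}\limsup_{t\downarrow0}\frac{f(x+tv+th)-f(x+tv)}t,$$

$$f^-(x,h)=\liminf_{t\downarrow0}\frac{f(x+th)-f(x)}t .$$

The first two are continuous and sublinear in $h$. They are the support functions of the subdifferentials $\partial^\circ f(x)\supseteq\partial^\diamond f(x)$ (Clarke 1983; Michel and Penot 1992).

For a subspace $\mathcal L\subseteq X$, let $\partial^-_{\mathcal L}f(x)$ consist of all $x^*\in X^*$ with $\langle x^*,h\rangle\le f^-(x,h)$ for $h\in\mathcal L$. The approximate subdifferential of Ioffe (1989) is

$$\partial_af(x)=\bigcap_{\dim\mathcal L<\infty}\ \limsup_{u\to x}\partial^-_{\mathcal L}f(u),$$

with the upper limit taken in the weak\* topology.

All three subdifferentials satisfy $\partial(f+\lambda g)(x)\subseteq\partial f(x)+\lambda\partial g(x)$ for locally Lipschitz $f,g$ and $\lambda\geq 0$. We denote by $N_a(C,x)$ and $N_\diamond(C,x)$ the cones generated by $\partial_ad_C(x)$ and $\partial^\diamond d_C(x)$. The Clarke normal cone $N_c(C,x)$ is the weak\* closed cone generated by $\partial^\circ d_C(x)$.

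We need the following theorems of Choquet and Bauer.

**Lemma 2.1** (Choquet 1969, Sects. 25 and 27) *Let $S\subset Y^*$ be non-empty, compact and convex, and let $E$ be its set of extreme points.*

(i) *$E$ is a non-empty Baire space.*

(ii) *The sets $\{\mu\in E:\langle\mu,w\rangle>\alpha\}$, with $w\in Y$ and $\alpha\in\mathbb R$, form a base of the topology of $E$.*

(iii) *Every upper semicontinuous affine function on $S$ attains its maximum at a point of $E$.*

A topological space is *fragmented* by a pseudometric if each non-empty subset has non-empty relatively open subsets of arbitrarily small diameter. A compact space is *scattered* if each non-empty subset has an isolated point.

**Lemma 2.2**

(i) (Namioka 1987) *A weakly compact subset of a Banach space, with the weak topology, is fragmented by the norm.*

(ii) (Namioka and Phelps 1975) *If $Z$ is an Asplund space, bounded subsets of $Z^*$ with the weak\* topology are fragmented by the norm.*

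(iii) (Namioka and Phelps 1975; Pełczyński and Semadeni 1959) *Let $\Omega$ be compact Hausdorff. If $\Omega$ is scattered, then $\mathcal C(\Omega)$ is Asplund. Otherwise $\Omega$ maps continuously onto $[0,1]$.*

Our hypothesis on $F$ concerns the quotients $\Delta_t(v)=t^{-1}(F(x_0+tv)-F(x_0))$.

**Definition 2.1** The map $F$ is *radially compact* at $x_0$ if, for all $v\in X$ and $t_n\downarrow0$, the sequence $\Delta_{t_n}(v)$ has a norm convergent subsequence. It is *radially $K$-compact* at $x_0$ if, for all $v\in X$, $t_n\downarrow0$ and $k\in\operatorname{int}K$, there are indices $n<m$ with

$$\Delta_{t_m}(v)\le_K\Delta_{t_n}(v)+k.$$

The first notion is a form of directional compactness going back to Penot (1984). It follows from (2), and also from directional differentiability at $x_0$. The second notion is weaker.

**Lemma 2.3** *Let $F=\Psi\circ G$, where $G$ maps $X$ into a Banach space $Z$ and is radially compact at $x_0$, and $\Psi:Z\to Y$ is $K$-convex and Lipschitz near $G(x_0)$. Then $F$ is radially $K$-compact at $x_0$. In particular this holds if $F$ is radially compact at $x_0$ or $K$-convex.*

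*Proof* Along a subsequence, $G(x_0+t_nv)=G(x_0)+t_nw+o(t_n)$ for some $w\in Z$. Hence

$$\Delta_{t_n}(v)=t_n^{-1}\big(\Psi(G(x_0)+t_nw)-\Psi(G(x_0))\big)+r_n,\qquad r_n\to0.$$

By $K$-convexity the first term is $K$-nonincreasing in $n$. Moreover $k+r_n-r_m\in K$ for large $n,m$. □

Next we scalarize. Fix $e\in\operatorname{int}K$ and put

$$\Lambda=\{\mu\in K^*:\langle\mu,e\rangle=1\},\qquad z(y)=\max_{\mu\in\Lambda}\langle\mu,y\rangle .$$

The set $\Lambda$ is non-empty, convex, compact, and bounded in norm by some $\beta>0$. The function $z$ is the functional of Gerth and Weidner (1990), and $z(y)<0$ if and only if $y\in-\operatorname{int}K$.

Let $x_0$ be weakly efficient, and let $\ell>0$ be a Lipschitz constant of $F$ near $x_0$. Put $\lambda=\beta\ell$, $\kappa=2\lambda$ and

$$L_\mu(x)=\langle\mu,F(x)\rangle+\lambda d_C(x),\qquad\mu\in\Lambda.$$

These functions are $\kappa$-Lipschitz on a common ball around $x_0$. For $x\in X$ and $c\in C$, both near $x_0$, we have

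$$0\le z(F(c)-F(x_0))\le z(F(x)-F(x_0))+\lambda\|x-c\|.$$

As in the exact penalization of Clarke (1983), this gives

$$z(F(x)-F(x_0))+\lambda d_C(x)\ge0\quad\text{for all $x$ near }x_0.\tag{3}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define

$$\Phi(\mu,v)=\lim_{n,\mathcal U}\ n\big(L_\mu(x_0+v/n)-L_\mu(x_0)\big),\qquad \mu\in\Lambda,\ v\in X.$$

The function $\Phi$ is affine in $\mu$ and $\kappa$-Lipschitz in $v$, with $\Phi(\mu,0)=0$. By the definition of the Michel–Penot derivative,

$$\Phi(\mu,v+th)-\Phi(\mu,v)\le t\,L_\mu^\diamond(x_0,h)\qquad(v,h\in X,\ t\ge0).\tag{4}$$

**Lemma 2.4** *Let $F$ be radially $K$-compact at the weakly efficient point $x_0$, and let $v\in X$. Then $\Phi(\cdot,v)$ is upper semicontinuous, and $\Phi(\mu,v)\ge0$ for some $\mu\in\Lambda$. If $F$ is radially compact at $x_0$, then $\Phi(\cdot,v)$ is continuous.*

*Proof* Put $y_n=\Delta_{1/n}(v)$. Then $\Phi(\mu,v)=\varphi(\mu)+\gamma$, where

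$$\varphi(\mu)=\lim_{n,\mathcal U}\langle\mu,y_n\rangle,\qquad\gamma=\lim_{n,\mathcal U}n\lambda d_C(x_0+v/n).$$

For $\varepsilon>0$ let

$$A_\varepsilon=\big\{n:\ \{m:y_m\le_Ky_n+\varepsilon e\}\in\mathcal U\big\}.$$

We claim that $A_\varepsilon\in\mathcal U$. Otherwise, intersecting finitely many members of $\mathcal U$ at each step, we could choose $n_1<n_2<\cdots$ outside $A_\varepsilon$ with $y_{n_j}\not\le_Ky_{n_i}+\varepsilon e$ for all $i<j$. This contradicts Definition 2.1.

For $n\in A_\varepsilon$ we have $\varphi\le\langle\cdot,y_n\rangle+\varepsilon$ on $\Lambda$. Since $A_\varepsilon\in\mathcal U$, it follows that

$$\varphi=\inf\{\langle\cdot,y_n\rangle+\varepsilon:\ \varepsilon>0,\ n\in A_\varepsilon\}.$$

Thus $\varphi$ is upper semicontinuous.

Choose $\mu_m\in\Lambda$ with $\langle\mu_m,y_m\rangle=z(y_m)$, and let $\mu=\lim_{m,\mathcal U}\mu_m$. For $n\in A_\varepsilon$, inequality (3) gives

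$$-\gamma\le\lim_{m,\mathcal U}\langle\mu_m,y_m\rangle\le\lim_{m,\mathcal U}\langle\mu_m,y_n\rangle+\varepsilon=\langle\mu,y_n\rangle+\varepsilon .$$

Taking the limit in $n$ along $\mathcal U$ and then letting $\varepsilon\downarrow0$, we get $\Phi(\mu,v)\ge0$.

In the radially compact case $(y_n)$ converges in norm along $\mathcal U$, so $\varphi$ is continuous. □

The last lemma turns individual descent directions into a common one. Its proof borrows the minimality argument used for usco maps (see Fabian 1997) and the double limit argument of Grothendieck (1952).

**Lemma 2.5** *Let $E$ be a topological space, $D\subseteq B_X$ weakly compact, $N\subseteq X$ and $\varepsilon>0$. Let $g:E\times N\to\mathbb R$ be continuous in the first variable and $\kappa$-Lipschitz in the second. Let $\Gamma$ be the set of $(\mu,h)\in E\times D$ such that*

$$g(\mu,x+th)\le g(\mu,x)-\varepsilon t\quad\text{whenever }t\ge0\text{ and }x,\,x+th\in N.$$

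*Suppose that the projection of $\Gamma$ to $E$ is dense in some non-empty open set $U$. Then there are a non-empty open $V\subseteq E$ and $\bar h\in D$ such that*

$$g(\nu,x+t\bar h)\le g(\nu,x)-\varepsilon t/2\quad\text{whenever }\nu\in V,\ t>0,\ x+tB_X\subseteq N.\tag{5}$$

*Proof* Put $\delta=\varepsilon/(8\kappa)$ and give $D$ the weak topology. The projection $\pi:E\times D\to E$ is a closed map because $D$ is compact. Hence the compact sets $T(\mu)=\{h:(\mu,h)\in\operatorname{cl}\Gamma\}$ are non-empty for $\mu\in U$. By Zorn's lemma there is a minimal closed set $D_0\subseteq D$ meeting all of them.

Lemma 2.2(i) gives a weakly open set $O$ such that $D_0\cap O$ is non-empty and has diameter less than $\delta$. Take $\bar h\in D_0\cap O$ and put

$$V=U\setminus\pi\big(\operatorname{cl}\Gamma\cap(E\times(D_0\setminus O))\big).$$

This set is open, and it is non-empty by the minimality of $D_0$. For $\nu\in V$ the set $T(\nu)$ meets $\bar h+\delta B_X$. Consequently,

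$$\Gamma\cap(V'\times O')\ne\emptyset\tag{6}$$

for every non-empty open $V'\subseteq V$ and every weakly open $O'\supseteq\bar h+\delta B_X$.

Suppose that (5) fails for some $x$ and $t$. Then the open set

$$V_0=\{\nu\in V:g(\nu,x+t\bar h)>g(\nu,x)-\varepsilon t/2\}$$

is non-empty. We construct $x_i^*\in B_{X^*}$, pairs $(\mu_i,h_i)\in\Gamma$ and open sets $V_i$ recursively. At step $i\ge1$ we stop if $i>1$ and $\operatorname{dist}(\bar h,\operatorname{co}\{h_1,\dots,h_{i-1}\})\le3\delta$. Otherwise we proceed as follows.

1. By separation, choose $x_i^*$ with $\langle x_i^*,h_k-\bar h\rangle\ge3\delta$ for all $k<i$ (take $x_1^*=0$).
2. By (6), choose $(\mu_i,h_i)\in\Gamma$ with $\mu_i\in V_{i-1}$ and $\langle x_k^*,h_i-\bar h\rangle<2\delta$ for all $k\le i$.
3. The set $Q_i=x+t\operatorname{co}\{0,h_1,\dots,h_i\}\subseteq N$ is norm compact, and the functions $g(\nu,\cdot)$ are equi-Lipschitz. So we can choose an open neighbourhood $V_i\subseteq V_{i-1}$ of $\mu_i$ such that $|g(\nu,\cdot)-g(\mu_i,\cdot)|\le2^{-i-1}\kappa\delta t$ on $Q_i$ for all $\nu\in V_i$.

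The construction must stop. If it did not, let $x^*$ be a weak\* cluster point of $(x_i^*)$ and $h$ a weak cluster point of $(h_i)$. Item 1 gives $\langle x^*,h_k-\bar h\rangle\ge3\delta$ for all $k$, so $\langle x^*,h-\bar h\rangle\ge3\delta$. Item 2 gives $\langle x_k^*,h-\bar h\rangle\le2\delta$ for all $k$, so $\langle x^*,h-\bar h\rangle\le2\delta$. These inequalities are incompatible.

Thus some convex combination $\sum_{i=1}^ns_ih_i$ lies within $3\delta$ of $\bar h$. Put $u_i=x+t\sum_{k\le i}s_kh_k$ and take $\nu\in V_n$. Since $u_{i-1},u_i\in Q_i$ and $(\mu_i,h_i)\in\Gamma$,

$$g(\nu,u_i)-g(\nu,u_{i-1})\le-\varepsilon ts_i+2^{-i}\kappa\delta t.$$

Summing and using $\|u_n-(x+t\bar h)\|\le3\delta t$, we obtain

$$g(\nu,x+t\bar h)-g(\nu,x)\le-\varepsilon t+4\kappa\delta t=-\varepsilon t/2.$$

This contradicts $\nu\in V_0$. □

## 3 Main results

Let $F$ be radially $K$-compact at the weakly efficient point $x_0$. Call a compact convex set $S\subseteq\Lambda$ *sufficient* if for each $v\in X$ there is $\mu\in S$ with $\Phi(\mu,v)\ge0$.

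By Lemma 2.4 the set $\Lambda$ is sufficient, and the sets $\{\mu\in\Lambda:\Phi(\mu,v)\ge0\}$ are compact. Hence the intersection of a chain of sufficient sets is sufficient. Using Zorn's lemma, we fix a **minimal** sufficient set $S$ and denote its set of extreme points by $E$.

The key fact is that no open part of $E$ admits uniform simultaneous descent.

**Proposition 3.1** *Let $U\subseteq E$ be non-empty and relatively open, and let $\varepsilon>0$. Then there are $v\in X$ and $r>0$ such that for each $h\in rB_X$ some $\mu\in U$ satisfies*

$$\Phi(\mu,v+h)>\Phi(\mu,v)-\varepsilon r.$$

*Proof* Suppose not. Then for all $v\in X$ and $r>0$ there is $h(v,r)\in rB_X$ with

$$\Phi(\mu,v+h(v,r))\le\Phi(\mu,v)-\varepsilon r\quad\text{for all }\mu\in U.$$

By Lemma 2.1(ii), choose $w$ and $\alpha$ with $\emptyset\ne\{\mu\in E:\langle\mu,w\rangle>\alpha\}\subseteq U$. Let $s=\max_{\mu\in S}\langle\mu,w\rangle>\alpha$ and define the continuous affine function

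$$a(\mu)=\varepsilon-(\kappa+\varepsilon)\frac{s-\langle\mu,w\rangle}{s-\alpha}.$$

Then $\max_Sa=\varepsilon$, and $a\le-\kappa$ on $E\setminus U$. Using the descent property on $U$ and the Lipschitz estimate on $E\setminus U$, we get

$$\Phi(\mu,v+h(v,r))\le\Phi(\mu,v)-r\,a(\mu)\quad\text{for all }\mu\in E,\ v\in X,\ r>0.\tag{7}$$

The set $S'=\{\mu\in S:a(\mu)\le0\}$ is a proper compact convex subset of $S$, possibly empty. By minimality there is $v\in X$ with $\Phi(\cdot,v)<0$ on $S'$. Therefore the set

$$P=\{(p,a(\mu)):\ \mu\in S,\ -\kappa\|v\|\le p\le\Phi(\mu,v)\}\subset\mathbb R^2$$

is disjoint from the quadrant $\{(p,q):p\ge0,\ q\le0\}$. It is convex and compact, because $\Phi(\cdot,v)$ is affine, bounded and upper semicontinuous.

Strict separation gives $\theta_1,\theta_2\ge0$ with $\theta_1p-\theta_2q<0$ on $P$. By compactness we may increase both numbers slightly and assume that they are positive. With $r=\theta_2/\theta_1$ we obtain

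$$\Phi(\mu,v)<r\,a(\mu)\quad\text{for all }\mu\in S.$$

Now (7) shows that $\Phi(\cdot,v+h(v,r))<0$ on $E$. By Lemma 2.1(iii) the same holds on $S$, which contradicts the sufficiency of $S$. □

Recall that $X$ is *weakly compactly generated* if it is the closed linear span of a weakly compact set.

**Theorem 3.1** *Consider (VP) with $X$ weakly compactly generated, $Y$ an arbitrary Banach space and $K$ solid. Let $x_0$ be weakly efficient, and let the locally Lipschitz map $F$ be radially $K$-compact at $x_0$. Then there exists $y^*\in K^*\setminus\{0\}$ such that*

$$0\in\partial^\circ\langle y^*,F\rangle(x_0)+N_c(C,x_0).\tag{8}$$

*If $F$ is radially compact at $x_0$, in particular if it is directionally differentiable there, then $y^*$ can be chosen so that*

$$0\in\partial^\diamond\langle y^*,F\rangle(x_0)+N_\diamond(C,x_0).\tag{9}$$

*Proof* By the Krein–Šmulian theorem there is a weakly compact absolutely convex set $D\subseteq B_X$ such that $\bigcup_n nD$ is dense in $X$. For all sufficiently large integers $j$, let $\Gamma_j$ be the set of Lemma 2.5 corresponding to

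$$g(\mu,x)=L_\mu(x),\qquad N=x_0+j^{-1}B_X,\qquad\varepsilon=1/j.$$

Let $M_j$ be its projection to $E$.

We claim that $M_j$ is nowhere dense in $E$. Otherwise Lemma 2.5 provides $V$ and $\bar h$. Given $v\in X$ and $r>0$, apply (5) with $x=x_0+v/n$ and $t=r/n$ for large $n$. Passing to the limit along $\mathcal U$ gives

$$\Phi(\nu,v+r\bar h)\le\Phi(\nu,v)-\frac r{2j}\quad\text{for all }\nu\in V.$$

As $v$ and $r$ are arbitrary, this contradicts Proposition 3.1.

By Lemma 2.1(i) there is $\mu\in E\setminus\bigcup_jM_j$. Suppose that $L_\mu^\circ(x_0,h)<0$ for some $h$. By continuity and positive homogeneity we may assume $h\in D\setminus\{0\}$. If $t\geq0$ and both $x$ and $x+th$ lie in $x_0+j^{-1}B_X$, then $t\le2/(j\|h\|)$. The definition of $L_\mu^\circ$ therefore shows that $(\mu,h)\in\Gamma_j$ for large $j$, a contradiction. Thus $0\in\partial^\circ L_\mu(x_0)$, and the sum rule gives (8) with $y^*=\mu$.

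If $F$ is radially compact, then $\Phi$ is continuous in $\mu$. We may therefore define $\Gamma_j$ using $g=\Phi$, $N=X$ and $\varepsilon=1/j$. Lemma 2.5 and Proposition 3.1 again show that the projections $M_j$ are nowhere dense. Choose $\mu\in E$ outside their union. By (4) we have $L_\mu^\diamond(x_0,h)\ge0$ for all $h\in D$, and hence for all $h\in X$. So $0\in\partial^\diamond L_\mu(x_0)$, which gives (9). □

*Remark 3.1* The proof shows that the multipliers contain a residual subset of $E$. They lie in $\Lambda=\partial z(0)$, so they are subgradients of the scalarizing functional, as in Dutta and Tammer (2006). Category arguments on extreme points are classical in Banach space geometry (Namioka 1967). For multiplier rules with small convex subdifferentials and finitely many functional constraints, see Ioffe (1993).

We turn to the approximate subdifferential and to arbitrary $X$. For a non-empty bounded set $W\subset Y$ put $\rho_W(y^*)=\sup_{w\in W}|\langle y^*,w\rangle|$. We use the following assumption.

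**(A)** There is a non-empty bounded set $W\subset Y$ such that $\Lambda$ is fragmented by $\rho_W$ and the following holds. For all $h\in X$ and $\eta>0$ there are a finite set $Q\subset Y$ and numbers $m,\delta>0$ with

$$\frac{F(x+th)-F(x)}t\in Q+mW+\eta B_Y\qquad(\|x-x_0\|<\delta,\ 0<t<\delta).\tag{10}$$

**Theorem 3.2** *Consider (VP) with arbitrary Banach spaces $X,Y$ and $K$ solid. Let $x_0$ be weakly efficient. Assume that the locally Lipschitz map $F$ is radially $K$-compact at $x_0$ and satisfies* (A). *Then there exists $y^*\in K^*\setminus\{0\}$ which satisfies both* (9) *and*

$$0\in\partial_a\langle y^*,F\rangle(x_0)+N_a(C,x_0).\tag{11}$$

*Proof* For each $j$, the union of the open subsets of $E$ with $\rho_W$-diameter less than $1/j$ is open and dense in $E$. By Lemma 2.1(i), some $\mu\in E$ belongs to all these unions. Then $\rho_W(\nu-\mu)\to0$ as $\nu\to\mu$ in $E$.

Put $\Theta_\nu=\Phi(\nu,\cdot)-\Phi(\mu,\cdot)$. For $h\in X$ and $\eta>0$, condition (10) gives

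$$\sup_{v\in X,\ t>0}\frac{|\Theta_\nu(v+th)-\Theta_\nu(v)|}t\le\max_{q\in Q}|\langle\nu-\mu,q\rangle|+m\rho_W(\nu-\mu)+2\beta\eta .$$

Hence, for each fixed $h$, the left side tends to $0$ as $\nu\to\mu$ in $E$.

Fix a finite dimensional subspace $\mathcal L\subseteq X$ and $\varepsilon>0$. Apply the last observation to the vectors of a basis of $\mathcal L$ and to their negatives. We obtain an open neighbourhood $U$ of $\mu$ in $E$ such that

$$|\Theta_\nu(v+h)-\Theta_\nu(v)|\le\varepsilon\|h\|\qquad(\nu\in U,\ v\in X,\ h\in\mathcal L).$$

Proposition 3.1 now yields $v\in X$ and $r>0$ with

$$\Phi(\mu,v+h)-\Phi(\mu,v)>-2\varepsilon r\quad\text{for all }h\in\mathcal L\cap rB_X.\tag{12}$$

By (4), $L_\mu^\diamond(x_0,h)\ge-2\varepsilon$ for all unit vectors $h\in\mathcal L$. Since $\mathcal L$ and $\varepsilon$ are arbitrary, $0\in\partial^\diamond L_\mu(x_0)$. Thus $y^*=\mu$ satisfies (9).

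For (11), give $\mathcal L$ an inner product whose norm satisfies $\|h\|\le|h|\le c\|h\|$, with $c$ depending only on $\mathcal L$. On the compact ball $\mathcal L\cap rB_X$ consider

$$f_n(h)=n\big(L_\mu(x_0+(v+h)/n)-L_\mu(x_0+v/n)\big).$$

These functions are $\kappa$-Lipschitz for large $n$. They therefore converge uniformly along $\mathcal U$ to the left side of (12). So $f_n\ge-3\varepsilon r$ on the ball for arbitrarily large $n$.

For such $n$, the function $f_n(h)+4\varepsilon|h|^2/r$ vanishes at $0$ and is positive where $\|h\|=r$. It thus has a minimizer $h_n$ with $\|h_n\|<r$. At $u_n=x_0+(v+h_n)/n$ we obtain

$$L_\mu^-(u_n,h)\ge-\frac{8\varepsilon}r\,(h_n,h)\quad\text{for all }h\in\mathcal L.$$

The right side is a linear functional on $\mathcal L$ of norm at most $8c^2\varepsilon$. A norm-preserving extension of it belongs to $\partial^-_{\mathcal L}L_\mu(u_n)$.

Hence $\partial_{\mathcal L}^-L_\mu$ has elements of arbitrarily small norm at points arbitrarily close to $x_0$. This holds for every $\mathcal L$, so $0\in\partial_aL_\mu(x_0)$. The sum rule gives (11). □

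**Corollary 3.1** *Let $x_0$ be weakly efficient for (VP). The conclusion of Theorem 3.2 holds in each of the following cases.*

(i) *$F$ satisfies* (2).

(ii) *$F$ is radially $K$-compact at $x_0$ and $Y$ is an Asplund space.*

(iii) *$F$ is radially $K$-compact at $x_0$, and the inclusions* (10) *hold with one weakly compact set $W$.*

*Proof* In case (i), $F$ is radially compact and (A) holds with $W=\{0\}$. In case (ii), take $W=B_Y$ and use Lemma 2.2(ii).

In case (iii), the theorem of Davis et al. (1974) gives a reflexive space $Z$ and a bounded operator $T:Z\to Y$ with $W\subseteq T(B_Z)$. Then $\rho_W(y^*)\le\|T^*y^*\|$. Since $T^*$ is weak\* continuous, Lemma 2.2(ii) shows that $\rho_W$ fragments $\Lambda$. □

*Remark 3.2* Case (i) contains the scalarized assertion of Dutta and Tammer (2006, Theorem 3.3) under either of their hypotheses, and adds (9) for the same multiplier. If $X$ is a weakly compactly generated Asplund space, then $\partial_a$ coincides on locally Lipschitz functions with the Mordukhovich subdifferential (Mordukhovich and Shao 1996, Theorem 9.2). For such $X$, Theorem 3.2 also gives (1) in terms of that subdifferential.

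*Example 3.1* The extension is strict. Let $X=Y=L^1[0,1]$, let $K$ be any solid cone, and let $F(x)=|x|$. This map is directionally differentiable by dominated convergence.

Its difference quotients in the direction $h$ are bounded pointwise by $|h|$. They therefore lie within $\|(|h|-m)^+\|_1$ of $mW$, where $W=B_{L^\infty}$ is weakly compact in $L^1$. So $F$ satisfies the hypotheses of case (iii).

On the other hand, let $r_k$ be the Rademacher functions. For $x=r_k/k$, $t=k^{-2}$ and $h=1$, the difference quotient equals $r_k$. Thus (2) fails at $0$.

We next show that $\partial_a$ cannot replace the convex subdifferentials in Theorem 3.1.

**Theorem 3.3** *Let $\Omega$ be a non-empty compact Hausdorff space, $Y=\mathcal C(\Omega)$, and $K$ the cone of non-negative functions.*

(i) *If $\Omega$ is scattered, then* (11) *holds for some $y^*\in K^*\setminus\{0\}$ at every weakly efficient point of (VP) at which $F$ is radially $K$-compact.*

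(ii) *If $\Omega$ is not scattered, there is a positively homogeneous Lipschitz map $F:\mathbb R^2\to Y$ such that $x_0=0$ is weakly efficient on $C=\mathbb R^2$ and* (11) *fails for all $y^*\in K^*\setminus\{0\}$.*

*Proof* Assertion (i) follows from Lemma 2.2(iii) and Corollary 3.1(ii).

For (ii), take a continuous surjection $\theta:\Omega\to[0,\pi]$ and put

$$F(x)(\omega)=-|x_1\cos\theta(\omega)+x_2\sin\theta(\omega)|.$$

Each function $F(x)$ vanishes somewhere on $\Omega$, so $0$ is weakly efficient.

Let $y^*\in K^*\setminus\{0\}$. Then $p=-\langle y^*,F\rangle$ is a seminorm on $\mathbb R^2$. It is non-zero because $|\cos\theta|+|\sin\theta|\ge1$. Choose $c>0$ with $p(u)\ge c\operatorname{dist}(u,\ker p)$ for all $u$.

Let $\xi\in\partial^-_{\mathbb R^2}(-p)(u)$. The sublinear function $p'(u,\cdot)$ is majorized by the linear function $-\xi$, and hence equals it. This forces $u\notin\ker p$, since otherwise $p'(u,\cdot)=p$, which is not linear. Moreover, $\xi$ vanishes on $\ker p$ and $|\langle\xi,u\rangle|=p(u)$. It follows that $\|\xi\|\ge c$.

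Therefore $0\notin\partial_a\langle y^*,F\rangle(0)$, while $N_a(\mathbb R^2,0)=\{0\}$. □

The map in (ii) is directionally differentiable at $0$, so it does satisfy (8) and (9) for a suitable multiplier. Our final example shows that radial $K$-compactness cannot be omitted from Theorem 3.1 or Theorem 3.2.

*Example 3.2* Let $X=\mathbb R$ and $C=[-1,1]$. Let $Y$ be the space of convergent sequences with its usual cone. This space is Asplund, so (A) holds.

Choose a Lipschitz function $\psi\ge0$ supported in $[-4,-1/2]$ with $\psi=2$ on $[-2,-1]$. Put

$$\psi_n(x)=2^{-n}\psi(2^nx),\qquad F(x)=(x+\psi_n(x))_{n\ge0}.$$

The map $F$ is Lipschitz and $F(0)=0$. For $x\in[-1,0)$ some $n$ satisfies $2^nx\in[-2,-1]$, and then $x+\psi_n(x)\ge0$. For $x\ge0$ all components are non-negative. Hence $0$ is weakly efficient.

Take $e=(1,1,\dots)$. Each $\mu\in\Lambda$ gives $\langle\mu,F(x)\rangle=x+\sum_n\mu_n\psi_n(x)$, with $\mu_n\ge0$ and $\sum_n\mu_n\le1$. The functions $\psi_n$ are equi-Lipschitz and each vanishes near $0$. So $\langle\mu,F\rangle$ is strictly differentiable at $0$ with derivative $1$, and (8), (9) and (11) all fail.

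## 4 Applications to approximation problems

Dutta and Tammer (2006, Sect. 4) treat non-convex approximation problems with finitely many criteria. Theorem 3.1 allows a compact family of criteria, such as a region of demand points in a location problem, together with a nonsmooth state map. We assume the following.

(a) $X$ is weakly compactly generated, $C\subseteq X$ is closed, $Z$ is a Banach space, and $\Omega$ is a non-empty compact Hausdorff space.

(b) The maps $a:\Omega\to Z$ and $\alpha:\Omega\to[0,\infty)$ are continuous, and $p\ge1$.

(c) The maps $f:X\to\mathcal C(\Omega)$ and $G:X\to Z$ are locally Lipschitz and directionally differentiable at $x_0$.

Let $(P_{app})$ be the problem (VP) with the pointwise order on $\mathcal C(\Omega)$ and

$$F(x)(\omega)=f(x)(\omega)+\alpha(\omega)\|G(x)-a(\omega)\|^p.$$

**Theorem 4.1** *Assume* (a)–(c), *and let $x_0$ be weakly efficient for $(P_{app})$. Then there is a regular Borel probability measure $\mu$ on $\Omega$ such that*

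$$0\in\partial^\circ\big(\langle\mu,f\rangle+\psi_\mu\circ G\big)(x_0)+N_c(C,x_0),$$

*where $\psi_\mu(\zeta)=\int_\Omega\alpha(\omega)\|\zeta-a(\omega)\|^p\,d\mu(\omega)$. If $G$ is a bounded linear operator, then*

$$0\in\partial^\circ\langle\mu,f\rangle(x_0)+G^*\partial\psi_\mu(Gx_0)+N_c(C,x_0).$$

*Proof* We have $F=\Psi\circ(f,G)$, where

$$\Psi(y,\zeta)(\omega)=y(\omega)+\alpha(\omega)\|\zeta-a(\omega)\|^p.$$

The map $\Psi$ is $K$-convex and Lipschitz on bounded sets. By Lemma 2.3, $F$ is radially $K$-compact at $x_0$. Theorem 3.1 and the Riesz representation theorem give the first inclusion after normalizing the multiplier. The second follows from the sum rule and the chain rule for the continuous convex function $\psi_\mu$. □

*Remark 4.1* The one-sided form of Definition 2.1 matters even for the simplest location problem. Take $F(x)(\omega)=|x-\omega|$ with $x\in\mathbb R$ and $\omega\in[-1,1]$. At $x_0=0$ the quotients $\Delta_t(1)$ converge pointwise to a discontinuous function. So $F$ is radially $K$-compact, but it is not radially compact and does not satisfy (2).
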